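# Homogeneity of arbitrary degree for the optimal control of discrete-time systems: scaling the original cost along rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time optimal control problems with homogeneous dynamics and costs. Unless the dynamics has degree one or the costs have degree zero, an optimal input rescaled along a ray is only known to solve a reweighted problem. We address the original problem.

For finite horizons, we determine all possible restrictions of the optimal value function to a ray: after a change of variables, these are exactly the nonnegative concave functions. We then give conditions under which $O(\delta^{-1/2})$ input sequences per ray, once rescaled, are optimal up to a factor $1+\delta$, and we show that this order is sharp. For positive definite costs and under regularity conditions, the bound holds on the whole state space for two classes of systems. The first consists of homogeneously feedback linearizable systems, with any horizon not smaller than the state dimension, including the infinite one. The second consists of dynamics that vanish only at the origin, with a finite horizon.

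We also derive a value iteration scheme whose bounds, at any given iteration, can be made arbitrarily tight on any bounded range of values.

## I. Introduction

Dynamic programming provides optimal inputs for general nonlinear systems, but it can usually be run only on a compact part of the state space. Homogeneity offers a way around this limitation, as inputs computed at one state can be transported along the ray through it. The idea has been used in continuous time, see, e.g., [1], [2], and for discrete-time systems of degree one in [3], [4]. In the latter case, it is an instance of symmetry reduction [5].

The closest work is that of Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [6], who use the homogeneity notion of [7] to allow any degree $\nu>0$ for the dynamics and any degree $\mu$ for the costs. By [6, Theorem 1], an optimal sequence remains optimal after a dilation by $\varepsilon$, provided the $k$-th term of the cost is multiplied by $\varepsilon^{-\mu\nu^k}$. The original problem is recovered when $\nu=1$ or $\mu=0$. Otherwise, the weights distort the cost, and the bounds of the associated value iteration (VI) scheme separate away from the set where they are computed. We know of no later result that removes this restriction. In particular, the recent work [8] uses homogeneity on an example of degree one.

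In this paper, we keep the original cost. We first show that, for finite horizons, the optimal value function is concave along rays in suitable variables, and that homogeneity implies nothing more about its values on a ray (Theorem 1).

We then ask how many sequences are needed per ray so that, at each state of the ray, one of them is optimal up to a factor $1+\delta$ after rescaling. Our main result (Theorem 2) gives the sharp order $\delta^{-1/2}$ for continuous dynamics and positive definite costs. When $\nu>1$, the bound holds on every sublevel set of the value function, uniformly in the horizon. It holds on the whole state space for homogeneously linearizable systems with Hölder costs and horizons from the state dimension to infinity. It also does so for dynamics that vanish only at the origin, with continuous costs and a finite horizon. In these two cases, solving the original problem on finitely many spheres and adding two sequences per ray yields near-optimal inputs at every state. An example shows that this conclusion can fail without structural conditions.

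Several of our tools are classical. The order $\delta^{-1/2}$ for a concave function on a compact interval, and the bisection achieving it, come from the Sandwich algorithm [9], [10]. Concavity of a minimum of affine functions and finite sets of near-optimal solutions are standard in parametric optimization [11]. The difficulties here are that rays are unbounded, that the estimates must be uniform over rays, and that the exponents $\nu^k$ are unbounded when $\nu>1$ and the horizon is infinite.

Section II fixes the notation and Section III contains the main results. Section IV is devoted to VI. Section V gives a class of linearizable systems, Section VI presents examples and lower bounds, and Section VII concludes.

## II. Preliminaries

For $r\in\mathbb R^n_{>0}$ and $\varepsilon>0$, let $\lambda^r(\varepsilon)x:=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n)$. The *ray* through $x$ is $\{\lambda^r(\varepsilon)x:\varepsilon>0\}$. We write $\lceil s\rfloor^a:=\operatorname{sign}(s)|s|^a$, and $w'_+$ for the right derivative of $w$.

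A concave function $w:\mathbb R_{>0}\to\mathbb R_{\ge0}$ is continuous and is the minimum of its tangents $a+b\tau$, which satisfy $a,b\ge0$. Hence $w(\tau)$ is nondecreasing and $w(\tau)/\tau$ is nonincreasing. For any $X>0$, splitting the next sum at $2^l=\sqrt X$ gives
$$\sum_{l\ge0}\min\{2^l,X2^{-l}\}\le4\sqrt X.\tag{1}$$
Throughout, $\delta\in(0,1]$, and $C$ denotes a positive constant whose value may change from line to line.

## III. Main results

We first recall the setting of [6]. We then describe the optimal value function along rays, and construct near-optimal inputs on segments of rays and on the whole state space.

### A. Homogeneous system and cost

Consider the system
$$x^+=f(x,u),\qquad x\in\mathbb R^{n_x},\ u\in\mathbb R^{n_u},\tag{2}$$
with a stage cost $\ell$ and a terminal cost $\jmath$, both with values in $[0,\infty]$.

**Standing Assumption 1 (SA1).** There are $\nu>0$, $r\in\mathbb R^{n_x}_{>0}$ and $q\in\mathbb R^{n_u}_{>0}$ such that $f(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\lambda^r(\varepsilon^\nu)f(x,u)$ for all $x$, $u$ and $\varepsilon>0$. □

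**Standing Assumption 2 (SA2).** There is $\mu\in\mathbb R$ such that $\ell(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\varepsilon^\mu\ell(x,u)$ and $\jmath(\lambda^r(\varepsilon)x)=\varepsilon^\mu\jmath(x)$ for all $x$, $u$ and $\varepsilon>0$. □

Let $d\in\mathbb Z_{>0}\cup\{\infty\}$ be the horizon, and let $\phi(k,x,\mathbf u)$ be the solution to (2) from $x$ with inputs $\mathbf u=(u_k)_{0\le k<d}$. Set $c_k(x,\mathbf u):=\ell(\phi(k,x,\mathbf u),u_k)$ for $k<d$. When $d<\infty$, also set $c_d(x,\mathbf u):=\jmath(\phi(d,x,\mathbf u))$ and $c_k:=0$ for $k>d$. The cost and the optimal value function are
$$J_d(x,\mathbf u):=\sum_{k\ge0}c_k(x,\mathbf u),\qquad V_d(x):=\inf_{\mathbf u}J_d(x,\mathbf u),$$
with $V_0:=\jmath$. These are $J_{d,1,1}$ and $V_{d,1,1}$ in [6]. The next assumption is weaker than its counterpart there.

**Standing Assumption 3 (SA3).** For the considered horizon, the infimum defining $V_d(x)$ is attained whenever it is finite. □

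Inputs are rescaled by the bijection $\Lambda(\varepsilon)\mathbf u:=(\lambda^q(\varepsilon^{\nu^k})u_k)_k$. We borrow the next result from [6, Lemmas 1 and 2]. It follows from SA1 and SA2 by induction on $k$.

**Lemma 1.** Replacing $(x,\mathbf u)$ by $(\lambda^r(\varepsilon)x,\Lambda(\varepsilon)\mathbf u)$ dilates $\phi(k,x,\mathbf u)$ by $\lambda^r(\varepsilon^{\nu^k})$ and multiplies $c_k(x,\mathbf u)$ by $\varepsilon^{\mu\nu^k}$. □

### B. Scaling property of the optimal value function

For $\nu\le1$, we write $\nu^\infty:=\lim_{k\to\infty}\nu^k$.

**Theorem 1.** Suppose that $d<\infty$ or $\nu\le1$.

(i) If $V_d(x)<\infty$, there is a concave function $w:\mathbb R_{>0}\to\mathbb R_{\ge0}$ such that, for all $\varepsilon>0$,
$$V_d(\lambda^r(\varepsilon)x)=\varepsilon^\mu w(\tau),\qquad \tau:=\varepsilon^{\mu(\nu^d-1)}.\tag{3}$$

(ii) Conversely, let $d<\infty$, $\nu\ne1$ and $\mu\neq0$. For every concave $w:\mathbb R_{>0}\to\mathbb R_{\ge0}$, there is a scalar problem satisfying SA1–SA3 with these degrees for which (3) holds at $x=1$. □

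**Proof:** (i) If $\nu=1$ or $\mu=0$, Lemma 1 gives (3) with $w\equiv V_d(x)$. Otherwise, let $\gamma_k:=(\nu^k-1)/(\nu^d-1)$, which lies in $[0,1]$ for $k\le d$. Since $\varepsilon^{\mu\nu^k}=\varepsilon^\mu\tau^{\gamma_k}$ and $\Lambda(\varepsilon)$ is a bijection, (3) holds with
$$w(\tau)=\inf_{\mathbf u}\sum_kc_k(x,\mathbf u)\tau^{\gamma_k}.\tag{4}$$
This is an infimum of nonnegative concave functions, and it is at most $\max\{1,\tau\}V_d(x)$.

(ii) Let $b(s):=w'_+(s)$ and $a(s):=w(s)-sb(s)$, and take $r=q=1$. For $x>0$ and with $s:=e^{u/x}$, define
$$\ell(x,u):=x^\mu a(s),\qquad f(x,u):=-x^\nu b(s)^{1/(\mu\nu^{d-1})},$$
where $f(x,u):=0$ if $b(s)=0$. For $x\le0$, let $\ell(x,u):=0$ and $f(x,u):=-|x|^\nu$. Let $\jmath(x):=|x|^\mu$ for $x\ne0$, and $\jmath(0):=0$. Then SA1 and SA2 hold.

From $x\le0$, the cost does not depend on the inputs. From $x=\varepsilon>0$, it equals $\varepsilon^\mu(a(s)+b(s)\tau)$ with $s=e^{u_0/\varepsilon}$. Its minimum is $\varepsilon^\mu w(\tau)$, attained at $s=\tau$. ■

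When $\nu=1$ or $\mu=0$, we have $\tau=1$ and (3) is the identity of [6, Corollary 1]. In general, (3) implies that $w(\tau)$ lies between $\min\{1,\tau\}w(1)$ and $\max\{1,\tau\}w(1)$, which yields the factors used in the VI scheme of [6]. Item (ii) shows that, for finite horizons, SA1–SA3 impose no relation along a ray beyond (3). In particular, finitely many values do not determine $V_d$ on a ray in general, so we turn to approximations.

### C. Near-optimal inputs on a segment

**Definition 1.** Let $x\ne0$ and $\mathcal X\subseteq\mathbb R^{n_x}$. A set $\mathcal U$ of input sequences is a *$\delta$-cover* of the ray through $x$ in $\mathcal X$ if, whenever $\lambda^r(\varepsilon)x\in\mathcal X$, some $\mathbf u\in\mathcal U$ satisfies
$$J_d(\lambda^r(\varepsilon)x,\Lambda(\varepsilon)\mathbf u)\le(1+\delta)V_d(\lambda^r(\varepsilon)x).$$
The smallest cardinality of such a set is denoted by $N_d(x,\mathcal X,\delta)$. □

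Covers are built with the next variant of the bisection rule of [9], [10]. It only requires derivative bounds on one side of each contact point. This matters when $d=\infty$ and $\nu>1$, since a sequence that is optimal at one state may have infinite cost further out on the ray.

**Lemma 2.** Let $I=[a,b]$ with $b-a\le1$, let $A>0$, and let $F:I\to\mathbb R$ be continuous. Suppose that, for each $t\in I$, there is $\varphi_t:\mathbb R\to\mathbb R\cup\{\infty\}$, of class $C^2$ near $[a,t]$, such that
$$\varphi_t\ge F\text{ on }I,\qquad\varphi_t(t)=F(t),\qquad|\varphi_t'|,|\varphi_t''|\le A\text{ on }[a,t].$$
Then there is $\mathcal P\subseteq I$, with at most $2+8\sqrt{A/\delta}$ points, such that $\min_{t\in\mathcal P}\varphi_t\le F+\delta$ on $I$. Moreover, $\mathcal P$ lies in a grid of at most $2+8A/\delta$ points that depends only on $I$, $A$ and $\delta$. □

**Proof:** Assume $a=0$. Let $g(s):=F(s)-As^2$ and $\psi_t(s):=\varphi_t(s)-As^2$, so that $\psi_t''\le-A$ on $[0,t]$. If $g$ minus an affine function had a local minimum at an interior point $t$, so would $\psi_t$ minus the same function, which contradicts $\psi_t''(t)<0$. The continuous function $g$ therefore lies above its chords, that is, it is concave.

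As $\psi_t$ touches $g$ from above at $t$, the number $p(t):=\psi_t'(t)$ is a supergradient of $g$ at $t$. Hence $p$ is nonincreasing, and $p(0)-p(b)\le4A$. For $t'\le s\le t$, we have $\psi_t(s)\le g(t)-p(t)(t-s)$ and $g(t)\le g(s)+p(s)(t-s)$. Thus
$$\varphi_t(s)-F(s)\le(p(t')-p(t))(t-t').\tag{5}$$

Starting from $I$, bisect every interval $[t',t]$ for which the right-hand side of (5) exceeds $\delta$. At depth $l$, at most $\min\{2^l,4A2^{-l}/\delta\}$ intervals are bisected, and none is when $2^l\ge4A/\delta$. By (1), the endpoints of the final intervals form a suitable set $\mathcal P$. ■

**Proposition 1.** Suppose that $d<\infty$ or $\nu<1$, and let $x\neq0$ satisfy $V_d(x)<\infty$. Let $\mathcal X=\{\lambda^r(\varepsilon)x:\varepsilon_1\le\varepsilon\le\varepsilon_2\}$, with $L:=|\mu(\nu^d-1)|\ln(\varepsilon_2/\varepsilon_1)>0$. Then
$$N_d(x,\mathcal X,\delta)\le12\lceil L\rceil\delta^{-1/2}.$$
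For any $d<\infty$, $\nu\neq1$ and $\mu\ne0$, there is a problem for which $N_d(x,\mathcal X,\delta)\ge L\delta^{-1/2}/6$. □

**Proof:** If $V_d(x)=0$, one sequence suffices. Otherwise $w>0$. The logarithm of a sum in (4), as a function of $\ln\tau$, has as first two derivatives the mean and the variance of a distribution on $[0,1]$. We split the range of $\ln\tau$ into $\lceil L\rceil$ intervals of length at most one. On each, we apply Lemma 2 to $\ln w$ with $A=1$ and tolerance $\ln(1+\delta)\ge\delta\ln2$. This gives the upper bound.

For the lower bound, take $w(\tau)=2\sqrt\tau$ in the proof of Theorem 1(ii). The ratio between the cost of a rescaled sequence and the optimum is
$$\cosh\big(\tfrac12\ln(\tau/s)\big)\ge1+\tfrac18\ln^2(\tau/s).$$
Each sequence is thus suitable on a range of $\ln\tau$ of length at most $2\sqrt{8\delta}\le6\sqrt\delta$. ■

The length $L$ is infinite for a whole ray, and it grows exponentially with $d$ when $\nu>1$. We now give conditions that remove both effects.

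### D. Near-optimal inputs on the whole state space

For $\mu>0$, let $\|x\|:=\max_i|x_i|^{\mu/r_i}$ and $\|u\|:=\max_i|u_i|^{\mu/q_i}$, which are homogeneous of degree $\mu$. We call the sets $\{x:\|x\|=c\}$ with $c>0$ *spheres*, and we denote the unit sphere by $\mathcal S$.

**Assumption 1.** We have $\mu>0$ and $\nu\ne1$, the map $f$ is continuous, and $\ell$ and $\jmath$ are lower semicontinuous. There is $K\ge1$ such that, for all $x$ and $u$,
$$\ell(x,u)\ge\frac{\max\{\|x\|,\|u\|\}}{K},\qquad\ell(x,0)\le K\|x\|,\qquad\frac{\|x\|}{K}\le\jmath(x)\le K\|x\|.\qquad\square$$

These inequalities hold for all continuous positive definite costs satisfying SA2. When $d=\infty$, the terminal cost plays no role and we may take $\jmath=\|\cdot\|$. Assumption 1 implies SA3 for every horizon, as the sublevel sets of $J_d(x,\cdot)$ are compact in the product topology. By homogeneity and compactness, it also implies
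$$\|f(x,u)\|\le C\max\{\|x\|,\|u\|\}^\nu\le C\ell(x,u)^\nu.\tag{6}$$

**Definition 2.** System (2) is *homogeneously linearizable* if there are positive integers $n_1,\dots,n_{n_u}$ with sum $n_x$, weights $\rho_1,\dots,\rho_{n_u}>0$, and a homeomorphism $(x,u)\mapsto(\xi(x),v(x,u))$ of $\mathbb R^{n_x}\times\mathbb R^{n_u}$ with the next properties.

- The map $\xi$ is a bijection, and the inverse of the homeomorphism is locally Hölder continuous.
- With $\xi_{i,n_i}:=v_i$, system (2) reads $\xi_{i,j}^+=\xi_{i,j+1}$ for $0\le j<n_i$.
- Dilating $(x,u)$ by $\varepsilon$ multiplies $\xi_{i,j}$ by $\varepsilon^{\rho_i\nu^j}$ for $0\le j\le n_i$. □

Section V provides such systems. Two lemmas are needed before the main theorem.

Given $x\in\mathcal S$, we parametrize its ray by $x_t:=\lambda^r(e^{t/\mu})x$, so that $\|x_t\|=e^t$. By Lemma 1,
$$W(t):=V_d(x_t)=\inf_{\mathbf u}J_{\mathbf u}(t),\qquad J_{\mathbf u}(t):=\sum_kc_k(x,\mathbf u)e^{\nu^kt},$$
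and these functions are nondecreasing. We say that $\mathbf u$ is *optimal at $t$* if $J_{\mathbf u}(t)=W(t)<\infty$.

The first lemma shows that few sequences are needed when the optimal stage costs become homogeneous at the ends of the ray. This viewpoint is reminiscent of homogeneity in the bi-limit [12].

**Lemma 3.** Let $W$ be finite and continuous on a closed, possibly unbounded, interval $I$. Let $\Psi(t):=\sum_k\sigma_ke^{\nu^kt}>0$, where $\sigma_k\ge0$ for all $k$ and $\sigma_k=0$ for $k>m$. Suppose that there are $\kappa\ge1$, $\alpha>0$ and a sequence $\bar{\mathbf u}$ such that, for any $t\in I$ and any $\mathbf u$ optimal at $t$:

(a) $J_{\mathbf u}$ is finite near $t$, and $\Psi(t)\le\kappa W(t)$;

(b) $\sum_k(1+\nu^{2k})\,|c_k(x,\mathbf u)-\sigma_k|\,e^{\nu^kt}\le\kappa e^{-\alpha|t|}\Psi(t)$;

(c) $J_{\bar{\mathbf u}}(t)\le(1+\kappa e^{-\alpha|t|})W(t)$ if $|t|\ge\kappa$.

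Then $\{x_t:t\in I\}$ has a $\delta$-cover made of $\bar{\mathbf u}$ and at most $C\delta^{-1/2}$ other sequences, where $C$ depends only on $(\nu,m,\kappa,\alpha)$. These sequences are optimal at points of a grid of at most $C/\delta$ points, which depends only on the same parameters, $I$ and $\delta$. □

**Proof:** By (c), $\bar{\mathbf u}$ is suitable for $|t|\ge R:=\lceil\max\{\kappa,\alpha^{-1}\ln(\kappa/\delta)\}\rceil$.

Let $j$ be an integer with $-R\le j<R$, let $t\in I\cap[j,j+1]$, and let $\mathbf u$ be optimal at $t$. By (a), the series $J_{\mathbf u}$ converges on an open half-line containing $(-\infty,t]$, where it can be differentiated termwise. Let $\hat\nu:=\max\{1,\nu^m\}$. For $i=0,1,2$, we have $0\le\Psi^{(i)}\le\hat\nu^i\Psi$, and (b) gives, for $s\in[t-1,t]$,
$$|(J_{\mathbf u}-\Psi)^{(i)}(s)|\le\kappa e^{-\alpha|t|}\Psi(t)\le\kappa e^{\hat\nu}e^{-\alpha|t|}\Psi(s).$$
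The first two derivatives of $\varphi_t:=J_{\mathbf u}/\Psi=1+(J_{\mathbf u}-\Psi)/\Psi$ are therefore bounded on $[t-1,t]$ by $A_j:=Ce^{-\alpha|j|}$.

We apply Lemma 2 on $I\cap[j,j+1]$ with $F=W/\Psi$ and tolerance $\delta/\kappa$. By (a), the resulting relative error is at most $\delta$. Summing over $j$, we use at most $4R+8\sum_j\sqrt{\kappa A_j/\delta}\le C\delta^{-1/2}$ sequences. The grids have at most $4R+8\sum_j\kappa A_j/\delta\le C/\delta$ points in total. ■

Along an optimal solution, we denote by $z_k$ the state at time $k$, by $g_k$ the $k$-th term of the cost, and by $G_k:=\sum_{j\ge k}g_j$ the remaining cost. Tails of optimal sequences are optimal, so $G_k=V_{d-k}(z_k)$ for $k\le d$.

**Lemma 4.** Suppose that Assumption 1 holds with $\nu>1$, and let $M>0$. There are $C,h>0$ such that, for any horizon and any optimal solution with $G_0\le M$,
$$\sum_k\nu^{2k}g_k\le CG_0\qquad\text{and}\qquad g_k\le Ce^{-2h\nu^k}\ \text{ for all }k.\qquad\square$$

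**Proof:** By (6), there is $s_0>0$ such that $\|f(z,0)\|\le\|z\|/2$ when $\|z\|\le s_0$. Hence, for any horizon $d'$,
$$J_{d'}(z,\mathbf 0)\le2K\|z\|\quad\text{when }\|z\|\le s_0.\tag{7}$$
It follows that $G_k\le B\|z_k\|$ with $B:=\max\{2K,M/s_0\}$. Using $g_k\ge\|z_k\|/K$ and (6), we obtain
$$G_{k+1}\le\Big(1-\frac1{KB}\Big)G_k,\qquad G_{k+1}\le DG_k^\nu,$$
for a constant $D$. By the first inequality, there is $k_0$, independent of the solution and of the horizon, such that $D^{1/(\nu-1)}G_{k_0}\le e^{-1}$ and $DG_{k_0}^{\nu-1}\le1/(2\nu^2)$. For $k\ge k_0$, the second inequality then gives $G_{k+1}\le G_k/(2\nu^2)$ and $D^{1/(\nu-1)}G_k\le e^{-\nu^{k-k_0}}$. Both claims follow. ■

We can now state the main result.

**Theorem 2.** Suppose that Assumption 1 holds. In each of the cases below, there is $C>0$ such that
$$N_d(x,\mathcal X,\delta)\le C\delta^{-1/2}\qquad\text{for all }x\ne0\text{ and }\delta\in(0,1].\tag{8}$$

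(i) $\nu>1$ and $\mathcal X=\{z:V_d(z)\le M\}$, where $M>0$ is given.

(ii) $\nu<1$, $V_{d-1}\le M$ on $\mathcal S$ for a given $M$, and $\mathcal X=\{z:\|z\|\ge1\}$.

(iii) $d<\infty$, $\ell$ and $\jmath$ are finite and continuous, $f(z,u)\neq0$ for all $(z,u)\ne0$, and $\mathcal X=\mathbb R^{n_x}$.

(iv) $n_x\le d\le\infty$, $\ell$ is finite and locally Hölder continuous, (2) is homogeneously linearizable, and $\mathcal X=\mathbb R^{n_x}$.

In cases (i), (ii) and (iv), $C$ does not depend on $d$, which may be infinite.

In cases (iii) and (iv), there is a union $\mathcal D_\delta$ of at most $C/\delta$ spheres with the next property. On every ray, a cover achieving (8) consists of rescaled optimal sequences at points of $\mathcal D_\delta$, together with two sequences independent of $\delta$. □

**Proof:** We may take $x\in\mathcal S$. We verify the conditions of Lemma 3 with constants independent of $x$ and, except in case (iii), of $d$. We use $z_k$, $g_k$ and $G_k$ for an optimal solution from $x_t$, so that $g_k=c_k(x,\mathbf u)e^{\nu^kt}$ with $\mathbf u$ optimal at $t$. When $d<\infty$ or $\nu<1$, the exponents $\nu^k$ involved are bounded, so $J_{\mathbf u}$ is finite everywhere, and $W$ is continuous by Theorem 1.

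*Case (i).* Since $W(t)\ge e^t/K$ and (7) holds, $I:=\{t:W(t)\le M\}$ is a half-line, bounded above by $\ln(KM)$. For $t\in I$ and $s\in[0,h]$, Lemma 4 gives
$$W(t)\le W(t+s)\le J_{\mathbf u}(t+s)\le W(t)+Cs\sum_k\nu^ke^{-h\nu^k}.$$
Hence $I$ is closed, $W$ is continuous on $I$, and $J_{\mathbf u}$ is finite near $t$.

Take $m=0$ and $\sigma_0:=\min_u\ell(x,u)\in[1/K,K]$, so that $\Psi(t)\le g_0\le W(t)$. Let $\bar{\mathbf u}$ consist of a minimizer of $\ell(x,\cdot)$ followed by zeros. By (6) and (7),
$$J_{\bar{\mathbf u}}(t)\le\Psi(t)+Ce^{\nu t}$$
for all $t$ below a fixed constant. This gives (c) with $\alpha=\nu-1$ and $\kappa$ large enough. It also gives $W(t)-\Psi(t)\le Ce^{\nu t}$, and this bound extends to all of $I$ since $W\le M$ there.

Now $g_0-\Psi(t)$ and $G_1$ are nonnegative with sum $W(t)-\Psi(t)$. Lemma 4 applied from time 1 yields $\sum_{k\ge1}\nu^{2k}g_k\le CG_1$. As $I$ is bounded above, (b) follows.

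*Case (ii).* Take $I=[0,\infty)$, with $m$ and $\sigma_0$ as above. Let $\bar u_0$ minimize $\ell(x,\cdot)$. If $f(x,\bar u_0)=0$, continue with zeros. Otherwise, continue with the rescaling of a sequence that is optimal, for the horizon $d-1$, at the point of $\mathcal S$ on the ray through $f(x,\bar u_0)$.

By Lemma 1 and since $\nu<1$, this continuation costs at most $M\max\{1,\|z\|\}$ from any state $z$ of that ray. With (6), we obtain
$$\Psi(t)\le g_0\le W(t)\le J_{\bar{\mathbf u}}(t)\le\Psi(t)+Ce^{\nu t}.$$
The left-hand side of (b) is at most $2(W(t)-\Psi(t))$. Thus (a)–(c) hold with $\alpha=1-\nu$.

*Reduction for cases (iii) and (iv).* For each finite horizon, the zero input shows that the value function is bounded on $\mathcal S$. In case (iv), the bound is uniform in the horizon, since $v=0$ brings the state to the origin in at most $n_x$ steps. The two cases above thus provide the conditions of Lemma 3 on the half-line $\{t:(\nu-1)t\le0\}$.

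It remains to verify them on $I:=\{t:(\nu-1)t\ge0\}$. As neither half-line depends on $x$, the grids of Lemma 3 then define $\mathcal D_\delta$.

*Case (iii).* By homogeneity and compactness, $\ell(z,u)^\nu\le C\|f(z,u)\|$. Every solution therefore satisfies
$$c_k^\nu\le Cc_{k+1}\qquad\text{for }k<d.\tag{9}$$
Hence the continuous function $c_d(x,\cdot)$ is coercive. Let $\bar{\mathbf u}$ be a minimizer and $\sigma_d$ the minimum. Take $m=d$ and $\sigma_k=0$ for $k\ne d$.

The zero input shows that $\sigma_d\le C$. By (9) and $c_0\ge1/K$, we have $\sigma_d\ge1/C$, and $c_k(x,\bar{\mathbf u})\le C$ for all $k$. Thus, on $I$,
$$\Psi(t)\le g_d\le W(t)\le J_{\bar{\mathbf u}}(t)\le\Psi(t)+Ce^{\nu^{d-1}t}.$$
The left-hand side of (b) is at most $C(W(t)-\Psi(t))$, so (a)–(c) hold with $\alpha=|\nu^d-\nu^{d-1}|$.

*Case (iv).* Let $m:=\max_in_i$. The next steps are valid for every horizon $d\ge m$. The idea is that, far along $I$, the stages almost decouple.

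*Step 1: coordinates.* We define $\|\cdot\|$ in the coordinates of Definition 2 using the weights $\rho_i\nu^j$. By homogeneity and compactness, it is comparable to its counterpart in the original coordinates.

Along a solution, we can write $\xi_{i,j}(k)=y_i(k+j)$. The numbers $y_i(k)$ with $k<n_i$ are the entries of the initial state. The later ones are freely assigned by the inputs, and we set to zero those that a finite horizon leaves undefined. Let $y(k):=(y_i(k))_i$, with weights $\rho_i$. Up to the order of its entries, the state-input pair at time $k$ is $p(k)=(y(k),\xi(k+1))$, and
$$\|p(k)\|=\max\{\|y(k)\|,\|\xi(k+1)\|^{1/\nu}\}\le\max_{0\le j\le m}\|y(k+j)\|^{\nu^{-j}}.\tag{10}$$

Let $\tilde\ell$ be the stage cost as a function of $p=(y,\xi)$. It is locally Hölder continuous and comparable to $\|p\|$. Hence, for some $\theta\in(0,1)$,
$$|\tilde\ell(y,\xi)-\tilde\ell(y,0)|\le C\|p\|^{1-\theta}\|\xi\|^{\theta/\nu}.\tag{11}$$
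Indeed, Hölder continuity gives (11) when $\|p\|=1$, and both sides are homogeneous of degree $\mu$ in $p$.

*Step 2: the reference sequence.* From the initial state $x$, let $\sigma_k$ be the minimum of $\tilde\ell(y(k),0)$ over the free entries of $y(k)$. For $k\ge m$ all entries are free, so $\sigma_k=0$ and the minimizer is $0$. These minimizations involve disjoint variables, so a single sequence $\bar{\mathbf u}$ achieves all of them. From $x_t$, the minima are $\sigma_ke^{\nu^kt}$, and they are achieved by the rescaling of $\bar{\mathbf u}$.

The largest modulus of the entries of $\xi(x)$ is bounded and bounded away from zero on $\mathcal S$. Hence $1/C\le\Psi(0)\le C$. Since $(\ln\Psi)'\ge\min\{1,\nu^m\}$, there is $\alpha'>0$ such that $\Psi(t)^{\nu-1}\ge e^{\alpha'|t|}/C$ on $I$. Consequently, with $\alpha:=\theta\alpha'/\nu$, we have on $I$
$$\Psi^{\nu^{-j}}\le C\Psi\quad(0\le j\le m),\qquad E:=\Psi^{1-\theta+\theta/\nu}\le Ce^{-\alpha|t|}\Psi.\tag{12}$$

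Along the rescaling of $\bar{\mathbf u}$, we have $\|y(k)\|\le C\Psi(t)$ for all $k$, and the cost vanishes from time $m$ on. By (10) and (12), $J_{\bar{\mathbf u}}(t)\le C\Psi(t)$. Along an optimal solution, $g_k\ge\|y(k)\|/C\ge\sigma_ke^{\nu^kt}/C$ for $k<m$. Therefore
$$\Psi/C\le W\le J_{\bar{\mathbf u}}\le C\Psi\qquad\text{on }I.\tag{13}$$

*Step 3: comparison of the stage costs.* By (13), both solutions satisfy $\|p(k)\|\le C\Psi(t)$ and $\|\xi(k+1)\|\le C\Psi(t)$ for $k<m$. By (11), their $k$-th stage costs are within $CE$ of the corresponding values $\tilde\ell(y(k),0)$. Thus
$$J_{\bar{\mathbf u}}(t)\le\Psi(t)+CE,\qquad g_k\ge\sigma_ke^{\nu^kt}-CE\quad(k<m).$$
Since $\sum_kg_k=W(t)\le J_{\bar{\mathbf u}}(t)$, and $g_k\ge0=\sigma_k$ for $k\ge m$, we deduce
$$J_{\bar{\mathbf u}}(t)-W(t)\le CE,\qquad\sum_k|g_k-\sigma_ke^{\nu^kt}|\le CE.\tag{14}$$
When $\nu<1$, (12)–(14) give (a)–(c).

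When $\nu>1$, they give (c). Moreover, $W$ is finite everywhere, so case (i) with arbitrarily large $M$ shows that $W$ is continuous and that $J_{\mathbf u}$ is finite near $t$. Hence (a) holds. For (b), we still have to control the weights $\nu^{2k}$ for $k\ge m$.

*Step 4: the tail when $\nu>1$.* By (13) and (14), $G_m\le C_1G_0^{1-\beta}$ with $\beta:=\theta(1-1/\nu)>0$. This holds for every optimal solution with $\|z_0\|\ge1$ and horizon at least $m$. Choose $M$ that bounds the value functions of all horizons on $\{z:\|z\|\le1\}$ and satisfies $C_1M^{-\beta}\le\nu^{-2m}/2$.

Consider any optimal solution, with any horizon $d'$. Let $j^\star$ be the first $j$ such that $G_{jm}\le M$ or $d'-jm<m$. For $j<j^\star$, we have $\|z_{jm}\|>1$, and hence $\nu^{2m}G_{(j+1)m}\le G_{jm}/2$. Thus $j^\star$ is finite and
$$\nu^{2jm}G_{jm}\le2^{-j}G_0\qquad\text{for }j\le j^\star.$$
For $j<j^\star$, the times $jm\le k<(j+1)m$ contribute at most $\nu^{2m}2^{-j}G_0$ to $\sum_k\nu^{2k}g_k$. The times $k\ge j^\star m$ contribute at most $C\nu^{2j^\star m}G_{j^\star m}$, either by Lemma 4 or because at most $m$ terms remain. Therefore $\sum_k\nu^{2k}g_k\le CG_0$ for every optimal solution.

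Applying this inequality from time $m$ and using (14), we get $\sum_{k\ge m}\nu^{2k}g_k\le CG_m\le CE$. Together with (12) and (14), this proves (b). ■

Contrary to [6, Theorem 1], Theorem 2 involves the same cost at every state. The price is a factor $1+\delta$ and $C\delta^{-1/2}$ sequences instead of one. Section VI shows that this order cannot be lowered in any of the four cases. Condition (b) also gives $W/\Psi\to1$ at the ends of the half-lines considered, uniformly over rays.

In case (iii), the constant in (8) may depend on $d$. For a fixed accuracy, the number of sequences nevertheless grows at most logarithmically with $d$, whereas the growth in Proposition 1 is exponential when $\nu>1$.

**Proposition 2.** In case (iii) of Theorem 2, $N_d(x,\mathbb R^{n_x},\delta)\le C\delta^{-1}\ln(d+1)$, with $C$ independent of $x$, $d$ and $\delta$. □

**Proof:** By (6) and (9), there is $D\ge1$, independent of $d$, such that $c_k^\nu\le Dc_{k+1}$ for all inputs and $c_{k+1}\le Dc_k^\nu$ for the zero input. Let $D_1:=\max\{K,D^{1/|\nu-1|}\}$.

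If $\nu>1$, place $x$ on its ray so that $\min_{\mathbf u}c_d(x,\mathbf u)=1$. Backward induction shows that a minimizer has all $c_k\le D_1$, and that the zero input has $c_0\ge1/D_1$.

If $\nu<1$, take $x\in\mathcal S$. Forward induction shows that the zero input has all $c_k\le D_1$, and that any input has $c_k\ge1/D_1$ for all $k\le d$.

In both cases, $V_d(x)\le D_1(d+1)$, and $c_0,c_d\ge1/C$ for all inputs. On $(0,1]$, the function $w$ in (4) thus takes its values in $[1/C,D_1(d+1)]$.

For each level $(1+\delta)^{-j}w(1)$, $j\ge0$, attained by $w$, select a sequence that is optimal at the largest $\tau\le1$ where this level is attained. Since the sums in (4) are nondecreasing in $\tau$, these sequences form a $\delta$-cover for $\tau\le1$. There are at most $C\delta^{-1}\ln(d+1)$ of them. For $\tau\ge1$, the same argument applies after dividing (4) by $\tau$ and using the variable $1/\tau$. ■

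Without the structure of cases (iii) and (iv), a whole ray still has a finite cover when the inputs are bounded relative to the state. We claim no uniformity over rays here.

**Proposition 3.** Suppose that Assumption 1 holds, and that $\ell(z,u)\le K\|z\|$ whenever $\ell(z,u)<\infty$. Let $x\in\mathcal S$. Suppose that either $d<\infty$, or $\nu>1$ and some sequence of finite cost steers $x$ to the origin in finite time. Then $N_d(x,\mathbb R^{n_x},\delta)<\infty$.

If $d<\infty$, $\nu$ is rational, and $f$, $\ell$ and $\jmath$ are semialgebraic, then $N_d(x,\mathbb R^{n_x},\delta)\le C\delta^{-1/2}$, where $C$ may depend on $x$ and $d$. □

**Proof:** The sequences for which every $c_k(x,\cdot)$ is finite form a compact set in the product topology, on which each $c_k$ is lower semicontinuous. Let $m$ be the least integer such that one of them has $c_k=0$ for all $k>m$. Among those, let $\bar{\mathbf u}$ minimize $c_m$. The minimum $\sigma_m$ is positive, by the minimality of $m$ and since $c_0\ge1/K$. Set $\Psi(t):=\sigma_me^{\nu^mt}$.

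Let $(\nu-1)t\to\infty$. Then $J_{\bar{\mathbf u}}/\Psi\to1$, so sequences optimal at $t$ satisfy $c_k\le Ce^{(\nu^m-\nu^k)t}\to0$ for each $k>m$. Their cluster points have $c_k=0$ for $k>m$, and hence $\liminf c_m\ge\sigma_m$. Thus $W/\Psi\to1$, and $\bar{\mathbf u}$ is suitable on a half-line. The rest of the ray is covered by Theorem 2(i) if $\nu>1$, and by Theorem 2(ii) and Proposition 1 if $\nu<1$.

In the semialgebraic case, divide the left-hand side of (b) in Lemma 3 by $\Psi(t)$, and take the supremum over the sequences optimal at $t$. This gives a semialgebraic function of $e^t$. It is locally bounded and, by the above, tends to zero as $(\nu-1)t\to\infty$. It is therefore $O(e^{-\alpha|t|})$ on $\{t:(\nu-1)t\ge0\}$ for some $\alpha>0$.

This gives (b). Conditions (a) and (c) follow, as $W/\Psi$ is continuous and positive, and both $W/\Psi$ and $J_{\bar{\mathbf u}}/\Psi$ tend to one exponentially fast. Lemma 3 applies on this half-line, and Theorem 2 on the other one. ■

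## IV. Approximate VI scheme

We now apply the concavity in Theorem 1 to VI. Assumption 1 is not needed in this section, and we suppose $\nu\ne1$ and $\mu\ne0$.

### A. Value iteration

Let $TU(x):=\inf_u[\ell(x,u)+U(f(x,u))]$. VI generates $V_{i+1}=TV_i$ from $V_0=\jmath$, and we assume that these functions are finite.

The scheme of [6] performs this minimization on a compact set $\mathcal D$ and extrapolates along rays. At $\lambda^r(\varepsilon)x$ with $x\in\mathcal D$, its upper bound is at least $\exp|\mu(\nu^i-1)\ln\varepsilon|$ times its lower bound. We replace this gap by one that the user selects. As in [13], [14], the idea is to keep a finite description of each iterate with a prescribed error.

### B. Algorithm

Let $\mathcal C_i$ be the set of finite functions that have the form (3), with $d=i$ and some nonnegative concave $w$, at every $x$. Equivalently, along each ray they are minima of functions $a\varepsilon^\mu+b\varepsilon^{\mu\nu^i}$ with $a,b\ge0$. Such functions vanish at the origin and are nondecreasing in $\varepsilon^\mu$.

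By SA1 and SA2,
$$TU(\lambda^r(\varepsilon)x)=\inf_u\big[\varepsilon^\mu\ell(x,u)+U(\lambda^r(\varepsilon^\nu)f(x,u))\big].\tag{15}$$
If $U\in\mathcal C_i$, this is an infimum of nonnegative combinations of $\varepsilon^\mu$, $\varepsilon^{\mu\nu}$ and $\varepsilon^{\mu\nu^{i+1}}$. As in Theorem 1, $TU\in\mathcal C_{i+1}$ whenever it is finite.

Let $\mathcal D$ be the Euclidean unit sphere, fix $0<\eta<M$, and set $\underline V_0:=V_0$. At iteration $i\ge1$ and for each $x\in\mathcal D$, write
$$T\underline V_{i-1}(\lambda^r(\varepsilon)x)=\varepsilon^\mu w(\tau),\qquad\tau=\varepsilon^{\mu(\nu^i-1)}.$$
By (15), evaluating $w$ only uses $f$ and $\ell$ at the state $x$. If $w(1)=0$, then $w\equiv0$ and we set $\underline w:=0$. Otherwise, we proceed as follows.

1. Take as nodes a shortest run of consecutive powers of two in $\tau$ such that $\varepsilon^\mu w(\tau)\le\eta$ at one end and $\varepsilon^\mu w(\tau)\ge M$ at the other.
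2. Insert the midpoint of consecutive nodes $\tau'<\tau''$ as long as
$$\Delta:=2w\big(\tfrac{\tau'+\tau''}2\big)-w(\tau')-w(\tau'')>\delta w(\tau').$$
3. Let $\underline w$ be the piecewise affine function that vanishes at $0$, equals $w$ at the nodes, and is constant after the last node.

We then set $\underline V_i(\lambda^r(\varepsilon)x):=\varepsilon^\mu\underline w(\tau)$, $\underline V_i(0):=0$, and
$$\overline V_i:=(1+\delta)^i(\underline V_i+i\eta).$$
With the single node $\tau=1$, step 3 gives the lower bound of [6].

### C. Guarantees

**Proposition 4.** For all $i\ge0$, we have on $\mathbb R^{n_x}$
$$\underline V_i\le V_i,\qquad\min\{V_i,M\}\le\overline V_i.$$
At iteration $i\ge1$, the number of nodes per ray is at most $5\delta^{-1/2}\big(2+(\bar\nu^i-1)\log_2(M/\eta)\big)$, where $\bar\nu:=\max\{\nu,1/\nu\}$. □

**Proof:** The function $\underline w$ is concave and $0\le\underline w\le w$. By induction, $\underline V_i\in\mathcal C_i$ and $\underline V_i\le T\underline V_{i-1}\le V_i$.

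Between consecutive nodes, $w-\underline w$ is concave and vanishes at both ends. It is therefore at most twice its value at the midpoint, that is, at most $\Delta$. By step 2, $w\le(1+\delta)\underline w$ there. Beyond the extreme nodes, monotonicity gives either $T\underline V_{i-1}\le\eta$ or $\underline V_i\ge M$. Hence
$$\min\{T\underline V_{i-1},M\}\le(1+\delta)\underline V_i+\eta.$$
Since $\ell\ge0$, we have $\min\{V_i,M\}=\min\{T\min\{V_{i-1},M\},M\}$. The induction hypothesis then gives
$$\min\{V_i,M\}\le(1+\delta)^{i-1}\big(\min\{T\underline V_{i-1},M\}+(i-1)\eta\big)\le\overline V_i.$$

It remains to count the nodes. Doubling $\tau$ changes $\log_2(\varepsilon^\mu w)$ by at least $\min\{1,\nu^i\}/|\nu^i-1|=1/(\bar\nu^i-1)$, always in the same direction. Step 1 thus creates at most $2+(\bar\nu^i-1)\log_2(M/\eta)$ intervals $[2^j,2^{j+1}]$.

On such an interval, $w'_+$ decreases by at most $w'_+(2^j)\le2^{-j}w(2^j)$. Also, $\Delta\le\frac12(\tau''-\tau')(w'_+(\tau')-w'_+(\tau''))$. At depth $l$, step 2 therefore inserts at most $\min\{2^l,2^{-l}/(2\delta)\}$ nodes. By (1), it inserts at most $3\delta^{-1/2}$ nodes per interval, and the count follows. ■

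Wherever $\overline V_i<M$, we thus have $\underline V_i\le V_i\le\overline V_i$. For fixed $i$ and $M$, the gap tends to zero uniformly on this set as $\delta,\eta\to0$.

## V. Ensuring the assumptions

Conditions for SA1 and SA2 are given in [6, Section V]. The next result shows that Definition 2 covers triangular systems.

**Proposition 5.** Let $n_u=1$, $x_{n_x+1}:=u$ and $r_{n_x+1}:=q$. Suppose that
$$f_i(x,u)=F_i(x_1,\dots,x_i)+\lceil x_{i+1}\rfloor^{\nu r_i/r_{i+1}},\qquad i=1,\dots,n_x,$$
where each $F_i$ is locally Hölder continuous and homogeneous of degree $\nu r_i$. Then (2) is homogeneously linearizable. □

**Proof:** Let $\xi_0:=x_1$ and $\xi_{j+1}:=\xi_j\circ f$ for $j<n_x$. Then $\xi_j$ depends only on $x_1,\dots,x_{j+1}$ and has degree $r_1\nu^j$.

Define $\Xi_j:(x_1,\dots,x_{j+1})\mapsto(\xi_0,\dots,\xi_j)$. For $j\ge1$, it is obtained by applying $(x_1,\dots,x_{j+1})\mapsto(x_1,f_1,\dots,f_j)$, and then $\Xi_{j-1}$ to the last $j$ entries. The first map is inverted by solving successively for $x_2,\dots,x_{j+1}$, and both it and its inverse are locally Hölder continuous. By induction, the same holds for every $\Xi_j$. We take $\xi=\Xi_{n_x-1}$ and $v=\xi_{n_x}$. ■

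## VI. Case studies

### A. A cubic system

Consider $x_1^+=x_1^3+x_2^3$ and $x_2^+=x_1^2x_2+u^3$, with $\ell(x,u)=x_1^2+x_2^2+u^2$ and $d=\infty$. Here $\nu=3$ and $\mu=2$, so [6, Theorem 1] involves the weights $\varepsilon^{-2\cdot3^k}$. By Proposition 5 and Theorem 2(iv), $O(\delta^{-1/2})$ sequences per ray suffice for the unweighted cost on all of $\mathbb R^2$.

The next state is zero exactly when $x_2=-x_1$ and $u=x_1$, so $\tilde\ell(y,0)=3y^2$. By (12) and (14), as $\|x\|\to\infty$ and uniformly over directions,
$$V_\infty(x)=(3+o(1))\big(x_1^2+(x_1^3+x_2^3)^2\big).$$

### B. The order in Theorem 2 is sharp

Let $\nu\ne1$, let $d$ be any horizon, and consider
$$x^+=u-\max\{x,0\}^\nu,\qquad\ell(x,u)=|x|^{2\nu}+u^2,\qquad\jmath(x)=|x|^{2\nu}.$$
With $r=1$, $q=\nu$ and $\mu=2\nu$, Assumption 1 and the conditions of case (iv) hold.

Take $x=1$, write $u_0=1-a$, and let $\zeta:=\varepsilon^{\mu(\nu-1)}$. The cost of the rescaled sequence, divided by $\varepsilon^\mu$, is at least
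$$H(a,\zeta):=1+(1-a)^2+\zeta|a|^{2\nu},$$
with equality if $a\ge0$ and the later inputs are zero. Since $H(|a|,\zeta)\le H(a,\zeta)$, we have $V_d(\varepsilon)=\varepsilon^\mu\omega(\zeta)$ with $\omega(\zeta):=\min_aH(a,\zeta)$.

Any minimizer satisfies $|a-1|\le\sqrt\zeta$. By the implicit function theorem, for small $\zeta$ it is a smooth function $a(\zeta)$, with $a(0)=1$ and $a'(0)=-\nu$. Hence $\omega'=a^{2\nu}$ and $\omega''(0)=-2\nu^2$. Choose $\zeta_0>0$ such that $\omega\le2$ and $\omega''\le-\nu^2$ on $[0,\zeta_0]$.

For fixed $a$, the function $H(a,\cdot)-\omega$ is nonnegative, and its second derivative is at least $\nu^2$ on $[0,\zeta_0]$. If it is at most $2\delta$ at two points at distance $l$, its value at their midpoint gives $0\le2\delta-\nu^2l^2/8$. Each sequence is thus suitable on a set of values of $\zeta\in(0,\zeta_0]$ of diameter at most $4\sqrt\delta/\nu$. Consequently,
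$$N_d(1,\mathbb R,\delta)\ge\frac{\nu\zeta_0}{4}\,\delta^{-1/2}.$$
After reducing $\zeta_0$, the states involved belong to the set $\mathcal X$ of case (i) if $\nu>1$, and to that of case (ii) if $\nu<1$. The lower bound therefore holds in these cases too.

For case (iii), take $d=1$, $f(x,u)=(x^2+(u-x)^2)^{\nu/2}$, $\ell(x,u)=x^2+u^2$ and $\jmath(x)=x^2$. With $a=u_0$, we have $H(a,\zeta)=1+a^2+\zeta(1+(a-1)^2)^\nu$ and $\omega''(0)=-\nu^24^\nu/2<0$, so the same argument applies.

### C. Assumption 1 alone does not cover a whole ray

Let $\nu\ne1$, $d=1$, $\ell(x,u)=x^2+u^2$, $\jmath(x)=x^2$, and
$$f(x,u)=\frac{|x|^{\nu+1}}{\sqrt{x^2+u^2}},\qquad f(0,0)=0.$$
Assumption 1 holds with $r=q=1$ and $\mu=2$. At $x=1$, the sum in (4) is $b+\tau/b$ with $b=1+u_0^2$, so $w(\tau)=2\sqrt\tau$ for $\tau\ge1$. For each fixed input, the ratio to the optimum tends to infinity with $\tau$. Hence $N_1(1,\mathbb R,\delta)=\infty$ for every $\delta$.

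## VII. Concluding remarks

We have characterized the finite-horizon optimal value functions of homogeneous problems along rays. Under the conditions of Theorem 2, rescaled inputs solve the original problem up to a factor $1+\delta$ with a number of sequences per ray of the sharp order $\delta^{-1/2}$. For homogeneously linearizable systems, this includes the whole state space and the infinite horizon.

Theorem 2 requires positive definite costs, so it does not cover the semidefinite cost in the case study of [6]. Other questions left open are to characterize the systems for which a bound uniform over whole rays exists, and to account for the discretization of the directions.
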